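# The Price of Privacy for Pairwise Sparsification in Secure Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SparseSecAgg protocol, pairwise keys decide which coordinates of its update a user contributes. We ask how much a user must upload if a protocol of this kind is to reveal nothing but the aggregate. Suppose that each coordinate is sampled with probability $p$ and that $t$ of the $N$ users collude with the server. If the server decodes by adding one vector per user, the optimal upload rate for large networks and fields is asymptotic to $((t+1)!\,p)^{1/(t+1)}$ as $p\to0$. We also determine this rate within an absolute constant for all $t$ and $p$. If the server may decode arbitrarily, rate $p\cdot\mathrm{polylog}(1/p)$ is achievable for every fixed $t$, on very long vectors. If $p$ is fixed and $t\gg\sqrt N$, every protocol has rate at least $1-o(1)$. By contrast, randomness common to all users gives rate $p$ for every $t$.

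**Index Terms:** Secure aggregation, gradient sparsification, pairwise keys, collusion, information-theoretic privacy.

## I. Introduction

Secure aggregation lets a server compute the sum of many model updates without seeing any one of them [2]. Each pair of users shares a random mask, which one adds and the other subtracts. A masked update is as long as the model, so one would like each user to send only a random fraction of its coordinates. When two users choose different coordinates, however, their masks no longer cancel.

Ergün, Sami and Güler [1] addressed this with *pairwise sparsification*. The key of each pair marks a few coordinates, and a user sends those that any of its keys has marked. The masks cancel, the rescaled aggregate is unbiased, and the users never have to agree on a common pattern.

Privacy in [1] is measured by the number of honest users who contribute to a coordinate. This count does not ensure that only their sum is revealed. In one setting of [1], we show that the adversary obtains about 31% of an honest user's transmitted values exactly. This raises the following question.

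*If the sampled coordinates are determined by pairwise keys, how much must a user upload so that the server learns only the aggregate?*

We measure upload as a fraction of the full vector. Sampling with probability $p$ forces a rate of at least $p$, and masking the entire zero-padded vector achieves rate 1. To our knowledge, neither bound had been improved in this setting. Our contributions are as follows.

1. We characterize the optimal rate of *additive* protocols, in which the server sums one vector per user, as in [1] and [2]. It is asymptotic to $((t+1)!\,p)^{1/(t+1)}$. A single colluder therefore raises the cost from $p$ to about $\sqrt{2p}$. The converse allows arbitrary keys, sampling rules and nonlinear masks.
2. We show that additive decoding causes this loss. A protocol that routes masks through other users' messages has rate $O_t(p\log^{2t+2}(1/p))$, which is optimal up to the logarithmic factor.
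3. We prove that no protocol compresses when $t\gg\sqrt N$. When a constant fraction of users collude, as in [1], this holds even under statistical privacy.

## II. Related Work

Later protocols for sparsified secure aggregation let the users coordinate. Sami and Güler [4] treat random-$K$ sparsification, and Tang, Zhu and Tang [5] treat top-$K$ sparsification. Both secret-share information about the locations offline and use a second phase to remove masks. CESAR [6] has users exchange their index sets and then discards coordinates that carry too few masks. Our first protocol also thresholds the number of masks. It has no exchange of indices, so it must pay for the masks on discarded coordinates.

The capacity of secure summation is known under several key structures, including pairwise and groupwise keys [7]–[9]. Those results concern full vectors, for which the rate is at least 1. They do not address supports that depend on the keys.

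We borrow several techniques. Lemma 2 is a permutation version of Potechin's amortized branching programs [10]. Applebaum and Arkis [11] used this kind of amortization for conditional disclosure of secrets. The robustness of majority to small coalitions is familiar from collective coin flipping [12]. Lemma 3 adapts the induction behind Talagrand's inequality for control by several points [13]. The analytic treatment of polynomials that are small near 1 follows the approach of [14].

Section III gives background and Section IV defines the model. Section V presents the protocols, Section VI states the results, and Section VII concludes. We write $n=N-1$ and $k=t+1$. Vectors are bold, $\mathbf e_\ell$ is a unit vector, and $\log$ has base 2.

## III. Background

### A. Masking Graphs

The following fact goes back to Chaum [3].

**Lemma 1.** *Let each vertex of a finite multigraph hold a value in $\mathbb F_q$. For each edge, add an independent uniform mask at one end and subtract it at the other. The result is uniform among the vectors that have the original sum on every connected component.*

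*Proof.* The image of the signed incidence matrix consists of the vectors that sum to zero on every component. ∎

### B. What SparseSecAgg Reveals

In SparseSecAgg, each pair marks each coordinate independently with probability $\rho=\alpha/n$, where $\alpha\le1$. Thus $p=1-(1-\rho)^n$. The server reconstructs the private masks of the surviving users, so only the masks of marked pairs protect a value.

Suppose that all marks of an honest user at some coordinate are shared with colluders. Subtracting their masks then gives that user's value exactly. Given that the coordinate is sent, this happens with probability

$$\frac{(1-\rho)^{n-t}\,(1-(1-\rho)^t)}{p}\;\longrightarrow\;\frac{e^{\alpha\gamma}-1}{e^\alpha-1}\qquad(N\to\infty,\ t/N\to\gamma).$$

For $N=100$, $t=33$ and $\alpha=0.2$, this is 31% of the transmitted values, or 5.6% of all coordinates. The figure of 0.07% reported in [1] counts only coordinates that have a single honest contributor.

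## IV. Problem Formulation

User $i$ holds $\mathbf x_i\in\mathbb F_q^d$. Users $i\ne j$ share a key $K_{ij}=K_{ji}$, and $K_{ii}$ is private randomness. These variables are independent and finite-valued, and are otherwise arbitrary. Write $K_i=(K_{ij})_j$.

User $i$ derives a set $U_i\subseteq[d]$ from $K_i$, subject to

$$P[\ell\in U_i]=p\qquad\text{for all } i,\ell,$$

where $0<p<1$. We say that $i$ *samples* the coordinates in $U_i$. It sends one message $M_i$, computed from $\mathbf x_i$ and $K_i$. From $M=(M_i)_i$, the server must always recover

$$\mathbf y=\sum_i \mathbf x_i|_{U_i},$$

where $\mathbf x|_U$ is $\mathbf x$ with its entries outside $U$ set to zero.

A protocol is **additive** if $\mathbf y=\sum_i\mathbf v_i(M_i)$ for some fixed maps $\mathbf v_i$. SparseSecAgg is additive once its private masks are removed and its pseudorandom strings are modeled as random. We consider runs without dropouts.

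**Threat model.** The server and a set $T$ of at most $t$ users follow the protocol and pool their information. Write $U=(U_i)_i$ and $K_T=(K_i)_{i\in T}$.

**Key performance metrics.**

1. *Privacy.* A protocol is $(t,\varepsilon)$-private if each such $T$ has a randomized simulator $\mathrm{Sim}_T$ for which, on every input, $(U,M,K_T)$ and $(U,\mathrm{Sim}_T(U,\mathbf x_T,\mathbf y))$ are within total variation distance $\varepsilon$. It is *$t$-private* if $\varepsilon=0$. The supports need not be hidden.
2. *Rate.* The rate $R$ is the largest expected length of a user's prefix-free message, over all users and inputs, divided by $d\log q$. In particular, $H(M_i)\le Rd\log q$.

Let $R^{\rm add}_t(p)$ be the infimum of all $R$ with the following property. For every large $N$ there is a $d$ such that, for every large prime $q$, some $t$-private additive protocol has rate at most $R$.

## V. The Protocols

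Both protocols designate $m$ users as *hubs* and call the rest *ordinary*. We describe one instance. The full protocol runs $N$ independent instances on disjoint sets of coordinates and shifts the users' roles cyclically, so that each user plays each role once. A hub samples all coordinates of its instance with probability $p$, using a private coin.

### A. Threshold Masking

An instance has $B$ coordinates, and $q\ge m\ge B+t$. Give the hubs Vandermonde vectors $\mathbf g_a\in\mathbb F_q^B$, any $B$ of which are independent.

1. *Keys.* Ordinary user $j$ and hub $a$ share a mark $b_{ja}\sim\mathrm{Bernoulli}(\rho)$ and a uniform $r_{ja}\in\mathbb F_q$. Choose $\rho$ so that $P[\mathrm{Bin}(m,\rho)\ge B+t]=p$.
2. *Sampling.* User $j$ samples all $B$ coordinates if $n_j:=\sum_a b_{ja}\ge B+t$, and none otherwise.
3. *Ordinary users.* User $j$ sends its marks and the vector $\mathbf x_j|_{U_j}+\sum_a b_{ja}r_{ja}\mathbf g_a$. If $n_j<B$, it sends only the $n_j$ coefficients of this vector.
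4. *Hubs.* Hub $a$ sends $\mathbf x_a|_{U_a}-\sum_j b_{ja}r_{ja}\mathbf g_a$, masked as in Lemma 1 on the complete graph of hubs.

The server adds all the vectors, and the masks cancel.

### B. Routed Masking

The second protocol connects each user to its sampled coordinates along paths that no single hub can determine. It uses the following lemma.

**Lemma 2.** *Let $c$ parties hold $b_1,\dots,b_c\in\{\pm1\}^e$, and let $\Pi(b)$ be a permutation of a finite set $\mathcal W$ that depends arbitrarily on $b=(b_1,\dots,b_c)$. Let $\Omega$ be the set of all maps $\{\pm1\}^{ec}\to\mathrm{Sym}(\mathcal W)$. Then $(w,\omega)\mapsto(\Pi(b)w,\omega)$ is a composition of $4c$ permutations of $\mathcal W\times\Omega$, each of which depends on the input of one predetermined party.*

*Proof.* View $\{\pm1\}^{ec}$ as a group, with $b_a$ in its $a$-th factor. Each party in turn replaces $\omega(\cdot)$ by $\omega(b_a\,\cdot)$. The current map now takes the value $\omega(b)$ at the identity. Apply this value to $w$, and repeat the $c$ steps to restore $\omega$. This implements $E(w,\omega)=(\omega(b)w,\omega)$.

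Let $J(w,\omega)=(w,\Pi\omega^{-1})$, with pointwise product and inverse. This bijection does not depend on $b$, and $J^{-1}EJE(w,\omega)=(\Pi(b)w,\omega)$. Absorb the fixed bijections into neighboring steps. ∎

**Sampling.** Let $p\le1/4$ and $h=\lfloor\log(1/(2p))\rfloor$. Choose $m\in\{4h^2k^2,\,4h^2k^2+1\}$ with $m-t$ odd. A *committee* is any set of $m-t$ hubs, and a *block* is an element $\beta\in\{\pm1\}^h$.

Ordinary user $j$ and hub $a$ share uniform signs $b_{ja}\in\{\pm1\}^h$. The *guess* of committee $C$ for $j$ is the coordinatewise majority $\beta_C(j)$ of $(b_{ja})_{a\in C}$. User $j$ is *settled* if all committees have the same guess. Let $p_0$ be the probability of this event. A settled user samples its guessed block with probability $2^hp/p_0$, using a private coin. An unsettled user samples nothing.

**Routing.** Let $\mathcal W$ consist of the blocks and the ordinary users. For each committee $C$, let $\Pi_C$ have one cycle for each block $\beta$, consisting of $\beta$ and the users with $\beta_C(j)=\beta$ in increasing order. This permutation is a function of the signs held by $C$, so Lemma 2 applies, with the same $\Omega$ for all committees. The coordinates of the instance are the pairs $(\beta,\omega)$.

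**Upload.** Build the following masking graph.

1. Each hub $a$ has a vertex $(a,\beta,\omega)$ for each coordinate, which carries its input if sampled. For each coordinate, these vertices form a clique.
2. A fixed member $a_C$ of each committee owns *terminals* $(C,w,\omega)$. The terminal is $(a_C,w,\omega)$ if $w$ is a block, and a new vertex otherwise.
3. Each step $i$ of Lemma 2 is a layer of vertices $(i,z)$, $z\in\mathcal W\times\Omega$, owned by the party that knows its permutation $\tau_i$. The edges following layer $i$ are also indexed by $\mathcal W\times\Omega$. Vertex $(i,z)$ is attached to incoming edge $z$ and outgoing edge $\tau_i(z)$. The edges indexed by $z$ before the first layer and after the last are attached to terminal $(C,z)$. This gives a path inside $C$ from $(C,w,\omega)$ to $(C,\Pi_Cw,\omega)$.
4. A settled user $j$ has, for each $\omega$, one vertex joined to $(C,j,\omega)$ for every $C$. It carries $\mathbf x_j(\beta,\omega)$ if $j$ samples $\beta$. An unsettled user has a separate vertex for each of these edges.

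All other vertex values are zero. Each edge mask is a fixed symbol of a pairwise or private key, and each owner can tell from its own keys where to attach it. Every user sends the masked values of its vertices. Ordinary users also send their signs.

## VI. Theoretical Analysis

### A. Additive Protocols

**Theorem 1 (Optimal additive rate).** *For all $t\ge0$ and $0<p<1$, with $k=t+1$,*

$$\frac1{26}\;\le\;\frac{R_t^{\rm add}(p)}{p^{1/k}\min\{k,\;1+\frac1k\ln\frac1p\}}\;\le\;9 .$$

*Moreover, $R_t^{\rm add}(p)\le(k!\,p)^{1/k}$, and for fixed $t$,*

$$R_t^{\rm add}(p)=(1-o(1))\,(k!\,p)^{1/k}\qquad\text{as }p\to0 .$$

*Proof.* See Appendix B. ∎

For example, at $p=0.01$, threshold masking with $B=1$ approaches rate 0.138 for one colluder and 0.353 for two. The exponent $1/k$ cannot be improved by using a small field.

**Theorem 2 (Any field).** *Let $n\ge\max\{2t/p,\,16/p^2\}$. For all $q$ and $d$, every $t$-private additive protocol has $R\ge\frac14(p/32)^{1/k}$.*

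*Proof.* See Appendix C. ∎

### B. General Protocols

**Theorem 3 (Few colluders).** *For $p\le1/4$, every $q$ and all large $N$, routed masking is $t$-private and has rate*

$$R\le 88\,\bigl(5k^2\log^2(1/p)\bigr)^{k}\,p .$$

*Every correct protocol has $R\ge p$.*

*Proof.* See Appendix D. ∎

**Remark 1.** Routed masking needs $d$ doubly exponential in $N$, so it is not practical. It shows that additivity cannot be dropped from Theorems 1 and 2. For fixed $t$, the optimal general rate is $p^{1-o(1)}$.

**Theorem 4 (Many colluders).** *Let $1\le t\le pn/2$. For all $q$ and $d$, every $(t,\varepsilon)$-private protocol satisfies*

$$R\;\ge\;1-\frac2p\left(2\varepsilon+e^{-t/6}\right)^{t/(2\pi n)}-\frac{16}{pn}.$$

*Proof.* See Appendix E. ∎

**Corollary 1 (No compression).** *Fix $p$ and let $N\to\infty$. Then $R\ge1-o(1)$ if $\varepsilon=0$ and $t/\sqrt N\to\infty$. The same holds if $\varepsilon\to0$ and $t\ge\gamma N$ for a fixed $\gamma>0$.*

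*Proof.* Apply Theorem 4 with $\min\{t,\lfloor pn/2\rfloor\}$ colluders. ∎

**Remark 2.** With common randomness, all users can sample the same coordinates and run [2] on them, at rate $p$ for every $t$. Our converses therefore measure the value of that randomness. They do not cover interactive protocols or protocols that are only computationally private.

## VII. Conclusion

Pairwise sparsification can be made perfectly private. For a fixed number $t$ of colluders, the cost is of order $p^{1/(t+1)}$ under additive decoding and $p^{1-o(1)}$ under general decoding. Against a constant fraction of colluders, it saves nothing. We have not determined the general rate when $t$ grows but remains $O(\sqrt N)$, or whether routing helps on vectors of practical length.

## Appendix

### A. Three Preliminary Facts

In the converse proofs, fix a user $j$ and write $K=(K_{ja})_{a\ne j}$. Coalitions $T$ exclude $j$. We use the orthogonal (Hoeffding) decomposition $f=\sum_I f_I$ of a function of independent variables [15].

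**Fact 1.** *If $t\le pn/2$, the probability that at most $t$ users other than $j$ sample $\ell$ is at most $\delta_N:=8/(pn)$.*

Each key is known to at most two users. Each nonempty index set therefore contributes to the decompositions of at most two of the indicators $\mathbb 1[\ell\in U_i]$. Their sum over $i\neq j$ has variance at most $2pn$, and Chebyshev's inequality applies.

**Fact 2.** *If $Y\in\mathbb F_q$ and $H(Y\mid C)\le a\log q$, then there are sets $D(C)\subseteq\mathbb F_q$ with*

$$\mathbb E\bigl[\mathbb 1[Y\in D(C)]-|D(C)|/q\bigr]\ge(1-a)/2.$$

Take the values of conditional probability above $1/q$. The left side is then the mean total variation distance $\tau$ from uniform. On $[0,q]$ we have $x\log x\le(x-1)_+\frac{q\log q}{q-1}$. Hence $\log q-H(Y\mid C)\le2\tau\log q$.

**Fact 3.** *Let $K^T$ be $K$ with its entries in $T$ resampled independently. For real functions $f,g$,*

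$$\Gamma(u):=\sum_T(1-u)^{|T|}u^{n-|T|}\,\mathbb E[f(K)g(K^T)]=\sum_I u^{|I|}\,\mathbb E[f_Ig_I].\tag{1}$$

This is the standard formula for the noise operator [15]. In particular, $\Gamma(0)=\mathbb Ef\cdot\mathbb Eg$.

### B. Proof of Theorem 1

Put $L=\frac1k\ln\frac1p$ and $\kappa=\min\{k,1+L\}$, so that $p^{1/k}=e^{-L}$.

**1) Achievability.** Consider threshold masking. The simulator samples the marks, the coins and $K_T$ given $U$. Conditioned on these, the vectors of the honest ordinary users are independent. A user that samples has at least $B$ marks with honest hubs, so its vector is uniform. The vector of any other ordinary user does not involve its input.

Now condition also on the ordinary users' keys. By Lemma 1, the honest hubs' vectors are uniform subject to their sum, which is $\mathbf y$ minus all the other vectors. The view can thus be simulated exactly.

The rate is at most $m/N+\mathbb E\min\{n_j,B\}/B+o(1)$ as $q\to\infty$. Letting $N\to\infty$ and then $m\to\infty$ gives

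$$R_t^{\rm add}(p)\le\frac{\mathbb E\min\{\mathrm{Po}(\lambda),B\}}{B},\qquad\text{where } P[\mathrm{Po}(\lambda)\ge B+t]=p.\tag{2}$$

For $B=1$, the bound is $1-e^{-\lambda}$, and

$$p=\int_0^\lambda \frac{e^{-u}u^{k-1}}{(k-1)!}\,du\ge\frac{(1-e^{-\lambda})^k}{k!}.$$

Hence $R_t^{\rm add}(p)\le(k!\,p)^{1/k}$.

For $L\ge2$, take $B=\lceil k/L\rceil$ and $\nu=B+t\le k(1+1/L)$. Splitting the Poisson variable into $\nu$ independent equal parts gives $p\ge(1-e^{-\lambda/\nu})^\nu$. Since $p^{1/\nu}\le e^{1-L}<1/2$, we get $\lambda\le2\nu e^{1-L}$. So (2) is at most $\lambda/B\le3e\kappa e^{-L}$. For $L<2$, it is at most $1\le e^2\kappa e^{-L}$. Both constants are below 9.

**2) Structure of additive protocols.** Let $\mathbf V=\mathbf v_j(M_j(\mathbf 0,K_j))$. Correctness, with all other inputs zero, gives

$$\mathbf v_j(M_j(\mathbf x_j,K_j))=\mathbf x_j|_{U_j}-\sum_{a\ne j}\mathbf v_a(M_a(\mathbf 0,K_a))=\mathbf x_j|_{U_j}+\mathbf V.$$

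The vector $\mathbf V$ does not depend on the keys that $j$ does not hold. Fixing those keys shows that

$$\mathbf V=\sum_{a\neq j}\mathbf V_a(K_{ja})$$

for some functions $\mathbf V_a$.

Let $\mathcal E_\ell$ be the event that $j$ and more than $t$ other users sample $\ell$. By Fact 1, $P[\mathcal E_\ell]\ge p-\delta_N$. Fix $|T|\le t$ and a value of $U$ in $\mathcal E_\ell$. Some user $i\notin T\cup\{j\}$ samples $\ell$. For $g\in\mathbb F_q$, the all-zero input has the same $(\mathbf x_T,\mathbf y)$ as the input whose only nonzero vectors are $\mathbf x_j=g\mathbf e_\ell$ and $\mathbf x_i=-g\mathbf e_\ell$. By privacy, $(\mathbf V,K_T)$ and $(\mathbf V+g\mathbf e_\ell,K_T)$ have the same law given $U$. Consequently,

$$\text{given }\mathcal E_\ell,\text{ the law of }\sum_{a\notin T\cup\{j\}}\mathbf V_a(K_{ja})\text{ is invariant under translation by }\mathbb F_q\mathbf e_\ell.\tag{3}$$

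Let $A$ be an $n\times s$ array of independent entries, independent of the keys, with $A_{a,i}$ distributed as $K_{ja}$. Then $\mathbf S=\sum_{a,i}\mathbf V_a(A_{a,i})$ is a sum of $s$ copies of $\mathbf V$, so $H(\mathbf S)\le sRd\log q$. By the chain rule, some $\ell$ satisfies

$$H\bigl(\mathbf S(\ell)\mid(\mathbf S(\ell'))_{\ell'\ne\ell}\bigr)\le sR\log q.\tag{4}$$

Fix this $\ell$ and write $\mathcal E=\mathcal E_\ell$. A *line* means a coset of $\mathbb F_q\mathbf e_\ell$.

**3) A concentration lemma.** For a set $\mathcal A$ of arrays, let $\Delta(K,\mathcal A)$ be the minimum, over arrays in $\mathcal A$, of the number of rows $a$ that do not contain $K_{ja}$.

**Lemma 3.** *Let $0<\eta\le1$ and $\sigma>0$. Suppose that $Z:=k\sigma/\eta>1$ and*

$$\sigma+\frac{Z-1}{\ln Z}\le s.\tag{5}$$

*Put $\varphi_i(x)=(x-1+\eta)^i/(\sigma^i\,i!)$. Then for $0\le i\le k$ and every nonempty $\mathcal A$,*

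$$P[\Delta(K,\mathcal A)\ge i]\le\varphi_i(1/P[\mathcal A]).$$

*Proof.* We use induction on $n$. The cases $n=0$ and $i=0$ are trivial, so let $n,i\ge1$.

Let $\mathcal A_*$ be the projection of $\mathcal A$ to the first $n-1$ rows. Let $\mathcal A_z\subseteq\mathcal A_*$ be the projection of the arrays whose last row contains $z$. Put $x_*=1/P[\mathcal A_*]$ and $x(z)=1/P[\mathcal A_z]\in[x_*,\infty]$. We have

$$\Delta((K',z),\mathcal A)\le\min\{\Delta(K',\mathcal A_z),\ 1+\Delta(K',\mathcal A_*)\},$$

so the induction hypothesis gives

$$P[\Delta\ge i]\le\mathbb E_z\min\{\varphi_i(x(z)),\ \varphi_{i-1}(x_*)\}.$$

If $\varphi_{i-1}(x_*)\le\varphi_i(x_*)$, we are done, since $x_*\le1/P[\mathcal A]$. Otherwise define $x_0>x_*$ by $\varphi_i(x_0)=\varphi_{i-1}(x_*)$. Let $X=\min\{x(z),x_0\}$, and define $\bar x\in[x_*,x_0]$ by $\varphi_i(\bar x)=\mathbb E\varphi_i(X)$. It suffices to show that $P[\mathcal A]\le1/\bar x$.

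The section of $\mathcal A$ at the last row $(z_1,\dots,z_s)$ lies in each of $\mathcal A_{z_1},\dots,\mathcal A_{z_s}$. Hence, for independent copies of $X$,

$$P[\mathcal A]\le\mathbb E\bigl[1/\max\{X_1,\dots,X_s\}\bigr].\tag{6}$$

Define the positive increasing function

$$W(x)=x\,\frac{\varphi_i(x)-\varphi_i(\bar x)}{x-\bar x},$$

extended continuously at $\bar x$. Then $\mathbb E[W(X)(1/\bar x-1/X)]=0$. If $X'$ has the law of $X$ reweighted by $W$, it follows that $\mathbb E[1/X']=1/\bar x$.

We claim that $W(x_0)\le sW(x_*)$. Put

$$a=x_*-1+\eta\ge\eta,\qquad \zeta=\frac{x_0-1+\eta}{a}>1,\qquad v=\frac{\bar x-1+\eta}{a}\ge1.$$

The definition of $x_0$ gives $\zeta^i=i\sigma/a\le Z$. The ratio of the divided differences at $x_0$ and $x_*$ is

$$\frac{\sum_{l<i}\zeta^lv^{i-1-l}}{\sum_{l<i}v^{i-1-l}}\le\frac1i\sum_{l<i}\zeta^l=\frac{\zeta^i-1}{i(\zeta-1)},$$

because the weights do not increase with $l$. Also $x_0/x_*\le1+a(\zeta-1)$, since $x_*\ge1$. Using $i(\zeta-1)\ge\ln\zeta^i$ and the monotonicity of $(x-1)/\ln x$, we obtain

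$$\frac{W(x_0)}{W(x_*)}\le\frac{\zeta^i-1}{i(\zeta-1)}+\frac{a(\zeta^i-1)}{i}\le\frac{Z-1}{\ln Z}+\sigma\le s.$$

This proves the claim. For any $x$, with $\beta=P[X\le x]$, it gives

$$P[X'\le x]\ge\frac{\beta}{\beta+s(1-\beta)}\ge\beta^s,$$

where the last step uses $\beta^s+s\beta^{s-1}(1-\beta)\le1$. So $\max\{X_1,\dots,X_s\}$ stochastically dominates $X'$, and (6) is at most $1/\bar x$. ∎

**4) Converse.** Let $R$ be achievable and let $sR<\theta<1$. Let $D$ be the set of vectors whose $\ell$-th entry has conditional probability at least $q^{-\theta}$ under $\mathbf S$, given the other entries. Each line contains at most $q^\theta$ points of $D$. By (4) and Markov's inequality, $P[\mathbf S\in D]\ge1-sR/\theta$.

Put $\xi=q^{(\theta-1)/2}$. Call a partial assignment $(z_a)_{a\notin T\cup\{j\}}$ *heavy* if

$$P[\mathbf S\in D\mid A_{a,1}=z_a\text{ for all }a\notin T\cup\{j\}]\ge\xi.$$

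Let $|T|\le t$, and evaluate this conditional probability at the restriction of $K$. By (3), its expectation on $\mathcal E$ is at most $q^{\theta-1}=\xi^2$. Markov's inequality and a union bound give

$$P[\mathcal E,\text{ and deleting at most }t\text{ entries of }K\text{ can leave a heavy assignment}]\le2^n\xi.\tag{7}$$

There are $(s+1)^n$ ways to choose at most one position from each row of $A$. For each of them, by symmetry within rows, the probability that $\mathbf S\in D$ while the chosen assignment is not heavy is at most $\xi$. Let $\mathcal A$ be the set of arrays in which all these assignments are heavy. Then

$$P[\mathcal A]\ge1-sR/\theta-(s+1)^n\xi.$$

If $\Delta(K,\mathcal A)\le t$, then deleting at most $t$ entries of $K$ can leave a heavy assignment. By (7), $P[\Delta\ge k]\ge p-\delta_N-2^n\xi$.

Apply Lemma 3, and let $q\to\infty$, then $\theta\to1$, then $N\to\infty$. Whenever $sR<1$ and the hypotheses of the lemma hold,

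$$(k!\,p)^{1/k}\le\frac1\sigma\left(\frac{sR}{1-sR}+\eta\right).\tag{8}$$

By continuity, (8) also holds for $R=R_t^{\rm add}(p)$, which we now assume.

*Uniform bound.* Take $\eta=1$, $Z=6e^L$, $\sigma=Z/k$ and $s=\lceil Z/k+Z/\ln Z\rceil\le13e^L/\kappa$. If $R<1/(2s)$, then (8) and $k!\ge(k/e)^k$ give $e^{-L}\le2e/Z<e^{-L}$, a contradiction. So $R\ge\kappa e^{-L}/26$.

*Sharp constant.* Fix $k$ and a small $\delta>0$. As $p\to0$, the upper bound gives $R\to0$. Take $s=\lfloor\delta/R\rfloor$, $\sigma=(1-\delta)s$ and $\eta=\delta^2$. Condition (5) holds for small $p$, because $Z/\ln Z=o(s)$. Then (8) gives $(k!\,p)^{1/k}\le(1+O(\delta)+o(1))R$. Let $\delta\to0$. ∎

### C. Proof of Theorem 2

We may assume $R\le1/2$. Use (3) and (4) with $s=\lfloor1/(2R)\rfloor\ge1/(4R)$. By Fact 2, there is a function $F:\mathbb F_q^d\to[-1,1]$ that has mean zero on every line and satisfies $\mathbb EF(\mathbf S)\ge1/4$. In (1), take

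$$f(K)=P[\mathcal E\mid K],\qquad g(z)=\mathbb E[F(\mathbf S)\mid\text{the first column of }A\text{ is }z].$$

By (3), $\mathbb E[f(K)g(K^T)]=0$ for $|T|\le t$. Thus $\Gamma$ has a zero of order at least $k$ at 1.

For a set $I$ of rows, $F(\mathbf S)$ has $s^{|I|}$ orthogonal components indexed by one position from each row of $I$. By symmetry, each has norm $\|g_I\|_2$. Hence $\sum_Is^{|I|}\|g_I\|_2^2\le1$. By Cauchy–Schwarz,

$$|\Gamma(u)|\le\|f\|_2\le P[\mathcal E]^{1/2}\qquad\text{for complex }|u|\le\sqrt s.$$

Jensen's formula now gives

$$P[\mathcal E]/4\le\Gamma(0)\le s^{-k/2}P[\mathcal E]^{1/2}.$$

Since $P[\mathcal E]\ge p-\delta_N\ge p/2$, we get $s^k\le32/p$. ∎

### D. Proof of Theorem 3

Let $N>\max\{m,2^h\}$.

*Sampling.* User $j$ is settled if every coordinate of $\sum_ab_{ja}$ exceeds $t$ in absolute value. A sum of $m$ signs takes at most $k$ values in $[-t,t]$, each with probability at most $m^{-1/2}$. Thus $p_0\ge1-hk/\sqrt m\ge1/2$, and $2^hp/p_0\le1$. By symmetry, the block of a settled user is uniform. Each coordinate is therefore sampled with probability exactly $p$.

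*Correctness.* Label the hub vertex $(a,\beta,\omega)$ by $(\beta,\omega)$. Label the terminal $(C,j,\omega)$, and the vertex of $j$ adjacent to it, by $(\beta_C(j),\omega)$. This is consistent for settled users, since their guesses agree. The routing paths partition the layer vertices, and each path joins terminals with the same label. Give its vertices that label.

Every edge now joins equal labels, and every input sits at a vertex labeled by its coordinate. The server computes the labels from the signs and sums the values with each label. This yields $\mathbf y$.

*Privacy.* The simulator samples the signs, the coins and $K_T$ given $U$. Subtract the masks known to $T$, and consider the graph induced on the honest users' vertices.

Some committee $C$ is disjoint from $T$. Its paths connect each sampled input of an honest ordinary user to the vertex of $a_C$ for that coordinate. The clique connects this vertex to those of all honest hubs. All honest inputs for a coordinate thus lie in one component, whose sum is determined by $(U,\mathbf x_T,\mathbf y)$. Every other component has sum zero. Lemma 1 gives an exact simulation.

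*Rate.* Let $Q=\binom mt\le m^t$. Since $|\mathcal W|\le2N$, an instance has at most

$$|\Omega|\,(m2^h+2QN+8mQN)\le10mQN|\Omega|$$

vertices. The signs cost $hm\le|\Omega|$ bits per ordinary user. Each user plays each role once, so it sends at most $11mQN|\Omega|\lceil\log q\rceil$ bits in total. With $d=N2^h|\Omega|$, this gives

$$R\le22mQ/2^h\le88m^kp.$$

Finally, $m\le5k^2\log^2(1/p)$.

*Lower bound.* Take $\mathbf x_j$ uniform and all other inputs zero. Given all keys, $M_j$ determines $\mathbf x_j|_{U_j}$. Hence $H(M_j)\ge pd\log q$. ∎

### E. Proof of Theorem 4

Let the inputs be independent and uniform, and put $\mathbf y^-=\sum_{i\ne j}\mathbf x_i|_{U_i}$. This vector can be decoded from the other users' messages $M_{-j}$ together with $M_j(\mathbf 0,K_j)$. Hence $H(\mathbf y^-\mid M_{-j})\le Rd\log q$. By the chain rule, some $\ell$ satisfies

$$H(\mathbf y^-(\ell)\mid C)\le R\log q,\qquad C=\bigl(M_{-j},(\mathbf y^-(\ell'))_{\ell'<\ell}\bigr).$$

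Take $D(C)$ from Fact 2 and define

$$\Phi=\Bigl(\mathbb 1[\mathbf y^-(\ell)\in D(C)]-\frac{|D(C)|}q\Bigr)\cdot\mathbb 1[\text{more than }t\text{ users other than }j\text{ sample }\ell].$$

By Facts 1 and 2, $\mathbb E\Phi\ge(1-R)/2-\delta_N$.

Let $\Phi^T$ be the value of $\Phi$ after the keys $K_{ja}$, $a\in T$, are resampled. We claim that

$$\bigl|\mathbb E[\mathbb 1[\ell\in U_j]\,\Phi^T]\bigr|\le2\varepsilon\qquad\text{for }|T|\le t,\tag{9}$$

where $U_j$ is the original support.

Among the users other than $j$, resampling affects only those in $T$. Their new supports and messages can be computed from $K_T$, $\mathbf x_T$ and the fresh keys. The new $C$ and the new number of samplers are therefore functions of $(U,M,K_T)$, $\mathbf x_T$, the fresh keys, and the inputs at coordinates other than $\ell$. The new $\mathbf y^-(\ell)$ is such a function plus

$$w=\sum_{i\notin T\cup\{j\}}\mathbb 1[\ell\in U_i]\,\mathbf x_i(\ell).$$

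Replace $(M,K_T)$ by the simulator's output. This changes the expectation in (9) by at most $2\varepsilon$. The integrand vanishes unless $j$ and some user outside $T\cup\{j\}$ both sample $\ell$. In that case, $w$ enters the simulator's input only through $w+\mathbf x_j(\ell)$. So $w$ is uniform given the data just listed, and the simulated expectation is zero. This proves (9).

In (1), take $f=P[\ell\in U_j\mid K]$ and $g=\mathbb E[\Phi\mid K]$. Given $K$, the set $U_j$ depends only on $K_{jj}$, which $\Phi^T$ does not involve. The expectation in (9) therefore equals $\mathbb E[f(K)g(K^T)]$. We also have $\Gamma(0)=p\,\mathbb E\Phi$, and Cauchy–Schwarz gives $|\Gamma|\le1$ on the unit disk.

Let $a=1-t/(2n)$ and $u\in[a,1]$. The weights in (1) describe a random set $T$ of mean size at most $t/2$. By the Chernoff bound and (9),

$$|\Gamma(u)|\le\varepsilon':=2\varepsilon+e^{-t/6}.$$

We may assume $\varepsilon'<1$, since otherwise the theorem is trivial.

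We use the two-constants theorem for a slit disk [16]. If a polynomial has modulus at most 1 on the unit disk and at most $\varepsilon'$ on $[a,1]$, then its modulus at 0 is at most $(\varepsilon')^{\mu}$. Here $\mu=\frac2\pi\arcsin\frac{1-a}{1+a}$ is the harmonic measure of the slit at 0. Since $\mu\ge t/(2\pi n)$,

$$p\left(\frac{1-R}2-\frac8{pn}\right)\le\Gamma(0)\le\left(2\varepsilon+e^{-t/6}\right)^{t/(2\pi n)}.$$

Rearranging proves the theorem. ∎
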